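# THE TIME TRANSPORTATION PROBLEM: SZWARC'S METHOD WITH A TIE RULE IN PLACE OF PERTURBATION

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Let $T=\{t_{ij}\}$ be a non-negative $m\times n$ matrix, and let $a_1,\dots,a_m$ and $b_1,\dots,b_n$ be positive numbers with $\sum a_i=\sum b_j$. A *solution* is a non-negative matrix $X=\{x_{ij}\}$ such that

$$\sum_{j=1}^n x_{ij}=a_i\quad(i=1,\dots,m),\qquad \sum_{i=1}^m x_{ij}=b_j\quad(j=1,\dots,n).\tag{1}$$

Its *time* is $t_X=\max\{t_{ij}:x_{ij}>0\}$. The *time transportation problem* (TTP) asks for an *optimal* solution, that is, one of least time. If $a_i$ are supplies, $b_j$ demands and $t_{ij}$ travelling times, and all shipments start together, then $t_X$ is the moment at which the last one arrives.

Szwarc ([7]), who attributes the problem to Barsow, gave a method that moves from one basic solution to another. His main theorem ([7], Theorem 3) says that it reaches an optimal one in finitely many iterations. Later treatments include those of Hammer ([5]), Garfinkel and Rao ([3]), Szwarc ([8]), and Srinivasan and Thompson ([6]).

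The proof in [7] uses a parity theorem for routes, an optimality criterion, and a perturbed problem whose properties are quoted from an earlier paper. The return to the unperturbed problem is asserted without proof. The usual substitute for perturbation, Cunningham's strongly feasible trees ([1]), requires a special initial basis and an invariant that must be shown to survive each iteration.

This paper gives a proof from one identity and one observation on trees, which treats degenerate and non-degenerate data alike. The identity is the familiar balance of flow across a cut ([2]), and the splitting of a basis into two trees is standard in the simplex method for maximum flows ([4]). The observation, Theorem 2 below, is the counterpart of a theorem of Watanabe, Tanaka and Watanabe ([9], Theorem 5.1), by which that simplex method never cycles. No priority is claimed for these ingredients. They are proved here in full, and the contribution is to show that they make the perturbation in Szwarc's method unnecessary.

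The description in [7] does not say how ties are resolved, and its test for a repeated basic solution may be read as comparing either bases or matrices. We prove finiteness and optimality for all data and every initial feasible basis, when bases are compared and ties go to the cell currently being reduced (Theorem 3). Section 4 shows that the assertion becomes false if any one of these conventions is simply dropped. Finiteness under either reading, with only the assumption that the original proof uses, follows as a corollary.

**2. Definitions and theorems.** Regard the $m$ rows and $n$ columns as the vertices of a graph, and the cell $(i,j)$ as the edge joining row $i$ to column $j$. A *basis* is a set $B$ of $m+n-1$ cells containing no cycle, in other words a spanning tree. It is *feasible* if some solution vanishes outside it. This *basic solution* is denoted by $X(B)=\{x^B_{ij}\}$.

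Let $(k,l)\in B$. Deleting $(k,l)$ splits $B$ into a tree $U$ containing row $k$ and a tree $V$ containing column $l$. Either may be a single vertex. Put

$$\Psi=\{(i,j)\ne(k,l):\ \text{row } i\in U,\ \text{column } j\in V\},$$

$$\Psi'=\{(i,j):\ \text{row } i\in V,\ \text{column } j\in U\}.$$

Neither set meets $B$. Let $B$ be feasible. Add the equations (1) for the rows of $U$ and subtract those for the columns of $U$. For every solution $X$ this gives

$$x_{kl}+\sum_{\Psi}x_{ij}-\sum_{\Psi'}x_{ij}=\sum_{\text{row } i\in U}a_i-\sum_{\text{column } j\in U}b_j=x^B_{kl},\tag{2}$$

where the second equality is the first one applied to $X(B)$. In particular, $B$ determines $X(B)$.

THEOREM 1. *Let $B$ be feasible, $x^B_{kl}>0$ and $t_{kl}=t_{X(B)}$. If $t_{ij}\ge t_{kl}$ for all $(i,j)\in\Psi$, then $X(B)$ is optimal.*

Proof. By (2), every solution is positive at $(k,l)$ or at some cell of $\Psi$. Its time is therefore at least $t_{kl}$. ∎

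Now take $(p,q)\in\Psi$. Walk within $U$ from row $k$ to row $p$, cross $(p,q)$, walk within $V$ from column $q$ to column $l$, and return along $(k,l)$. This is the only cycle of $B+(p,q)$. Call a cell of the cycle a *plus cell* if it is traversed from its row to its column, and a *minus cell* otherwise. The signs alternate, $(p,q)$ is a plus cell, and $(k,l)$ is a minus cell.

An *exchange at* $(k,l)$ replaces $B$ by a basis $B+(p,q)-(r,s)$, where $(p,q)\in\Psi$ and $(r,s)$ is any minus cell. We say that $(p,q)$ *enters* and $(r,s)$ *leaves*.

THEOREM 2. *A non-empty sequence of exchanges, all at the same cell $(k,l)$, cannot lead from a basis $B$ back to $B$.*

Proof. Suppose it does. Then $(k,l)$ belongs to every basis of the sequence, so $U$ and $V$ are defined at every stage.

Just before a cell enters, its row is in $U$ and its column in $V$. Just after a cell leaves, its column is in $U$ and its row in $V$, because the walk from row $k$ to column $l$ meets the column of a minus cell before its row. A cell of $B$ that leaves must enter again. Hence each of its two ends lies in $U$ at one stage and in $V$ at another.

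Among the cells of $B$ that ever leave, take one nearest to $(k,l)$ in the tree $B$. One of its ends is joined to row $k$ or to column $l$ by a path in $B-(k,l)$, possibly of length zero, whose cells never leave. That end is always in $U$ or always in $V$, a contradiction. ∎

**3. Method of solving the TTP.** In our notation the method of [7] reads as follows.

1. Choose a feasible basis $B$.

2. *Mark* a cell $(k,l)$ with $x^B_{kl}>0$ and $t_{kl}=t_{X(B)}$.

3. If $t_{ij}\ge t_{kl}$ for all $(i,j)\in\Psi$, stop.

4. Otherwise choose a cell $(p,q)\in\Psi$ of least time, so that $t_{pq}<t_{kl}$, and form its cycle.

5. Choose a minus cell $(r,s)$ with the least entry $\bar x$. Add $\bar x$ at the plus cells and subtract it at the minus cells. The result is the basic solution of the basis $B+(p,q)-(r,s)$.

6. If this basis has not occurred before, return with it to step 2. Otherwise go to step 7.

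7. Replace each $a_i$ by $a_i+\varepsilon$, and $b_n$ by $b_n+m\varepsilon$. Here $\varepsilon>0$ is small and such that no non-empty proper set of rows has total supply equal to the total demand of a non-empty proper set of columns. Apply steps 1–6 to this *perturbed problem*, and put $\varepsilon=0$ in the result.

We adopt the following rule.

(R) *In steps 2 and 5, the most recently marked cell is chosen whenever it is eligible.*

All other choices are arbitrary.

THEOREM 3. *Under rule* (R), *for any data and any initial feasible basis, no basis occurs twice. Thus step 7 is never reached, and the method stops after finitely many iterations at an optimal basic solution.*

Proof. Let $B_1,B_2,\dots$ be the successive bases and write $\tau_h=t_{X(B_h)}$. Suppose that $B_u=B_v$ with $u<v$, and let $\tau=\max(\tau_u,\dots,\tau_v)$. By step 4, no cell of time $\tau$ enters between $B_u$ and $B_v$. Since $B_u=B_v$, none leaves either.

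If $u\le h<v$ and $\tau_h=\tau$, the cell marked in $B_h$ therefore does not leave. By (R) its entry exceeds $\bar x$, so it stays positive and $\tau_{h+1}=\tau$. It follows that $\tau_v=\tau$, and so $\tau_u=\tau$.

Now apply the same argument from $h=u$ onwards. The cell marked in $B_u$ stays eligible in step 2, so by (R) it keeps the mark. All exchanges from $B_u$ to $B_v$ are thus made at one cell, contrary to Theorem 2.

As there are finitely many bases, the method stops in step 3. Its last solution is optimal by Theorem 1. ∎

The argument in [7] needs the entry of one fixed cell to decrease at each iteration of a supposed cycle in the perturbed problem. It thus tacitly assumes that the mark stays on that cell. This assumption alone suffices for finiteness here as well.

COROLLARY. *Suppose only that, in the perturbed problem, a marked cell keeps the mark while it remains in the basis. Then steps 1–7 take finitely many iterations, however the other ties are resolved, and whether step 6 compares the bases $B$ or the matrices $X(B)$.*

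Proof. There are finitely many bases, so the unperturbed run ends in step 3 or step 6. In the perturbed problem, the middle expression in (2) includes the supply of row $k$ and omits the demand of column $l$. It could vanish only if both sums were over non-empty proper sets, which the choice of $\varepsilon$ excludes. So all basic entries are positive.

Consequently distinct bases give distinct matrices. Moreover step 5 has no ties, since a tie would leave a zero in the next basis. Thus (R) holds in the perturbed run, and Theorem 3 applies to it. ∎

**4. Examples.** The examples illustrate the method and explain the conventions of Theorem 3. They are not used in the proofs. A dot denotes a cell outside the basis.

(a) *The test in step 6.* Let $a=(1,1,2)$, $b=(1,1,1,1)$ and

$$T=\begin{pmatrix}1&3&3&3\\3&1&1&1\\3&1&1&2\end{pmatrix}.$$

Starting from the first solution below, the method makes two exchanges at $(3,4)$:

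$$\begin{pmatrix}1&0&\cdot&\cdot\\ \cdot&1&0&\cdot\\ \cdot&\cdot&1&1\end{pmatrix}\to
\begin{pmatrix}1&0&\cdot&\cdot\\ \cdot&1&\cdot&0\\ \cdot&\cdot&1&1\end{pmatrix}\to
\begin{pmatrix}1&0&\cdot&\cdot\\ \cdot&0&\cdot&1\\ \cdot&1&1&\cdot\end{pmatrix}.$$

The times are $2,2,1$, and the last solution is optimal.

If step 6 compared matrices, the first exchange would send us to step 7. There the initial basis gives, for $0<\varepsilon<1/2$,

$$\begin{pmatrix}1&\varepsilon&\cdot&\cdot\\ \cdot&1-\varepsilon&2\varepsilon&\cdot\\ \cdot&\cdot&1-2\varepsilon&1+3\varepsilon\end{pmatrix}.$$

The marked cell is $(1,2)$ and $\Psi=\{(1,3),(1,4)\}$, so the method stops at once. Putting $\varepsilon=0$ yields a solution of time $2$. Hence an optimal solution of the perturbed problem need not give an optimal solution of the original one.

(b) *Ties in step 2.* Let $a=(3,1)$, $b=(2,2)$, $t_{11}=t_{12}=2$ and $t_{21}=t_{22}=1$. Consider

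$$\begin{pmatrix}2&1+\varepsilon\\ \cdot&1+\varepsilon\end{pmatrix},\qquad
\begin{pmatrix}1-\varepsilon&2+2\varepsilon\\ 1+\varepsilon&\cdot\end{pmatrix}.$$

If, against (R), we always mark $(1,1)$ in the first solution and $(1,2)$ in the second, each leads to the other. This happens for $\varepsilon=0$ and for all small $\varepsilon>0$, so even the perturbed run never stops in step 3.

(c) *Ties in step 5.* Let all supplies and demands equal $1$, and let

$$T=\begin{pmatrix}2&1&3\\1&1&3\\0&1&1\end{pmatrix}.$$

If (R) is ignored in step 5, the method may make the following exchanges, at $(1,1)$ and then at $(2,3)$:

$$\begin{pmatrix}1&0&\cdot\\ \cdot&1&0\\ \cdot&\cdot&1\end{pmatrix}\to
\begin{pmatrix}0&1&\cdot\\ \cdot&0&1\\ 1&\cdot&\cdot\end{pmatrix}\to
\begin{pmatrix}1&0&\cdot\\ \cdot&1&0\\ \cdot&\cdot&1\end{pmatrix}.$$

The basis repeats. Started from this basis, step 7 has $x_{23}=2\varepsilon$, marks $(2,3)$, finds $\Psi=\{(1,3)\}$ and stops. It returns the identity matrix, of time $2$, although the cells $(1,2),(2,1),(3,3)$ carry a solution of time $1$.

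### References

[1] W. H. Cunningham, *A network simplex method*, Math. Programming 11 (1976), pp. 105–116.

[2] L. R. Ford and D. R. Fulkerson, *Flows in Networks*, Princeton 1962.

[3] R. S. Garfinkel and M. R. Rao, *The bottleneck transportation problem*, Naval Res. Logist. Quart. 18 (1971), pp. 465–472.

[4] D. Goldfarb and J. Hao, *A primal simplex algorithm that solves the maximum flow problem in at most $nm$ pivots and $O(n^2m)$ time*, Math. Programming 47 (1990), pp. 353–365.

[5] P. L. Hammer, *Time-minimizing transportation problems*, Naval Res. Logist. Quart. 16 (1969), pp. 345–357.

[6] V. Srinivasan and G. L. Thompson, *Algorithms for minimizing total cost, bottleneck time and bottleneck shipment in transportation problems*, Naval Res. Logist. Quart. 23 (1976), pp. 567–595.

[7] W. Szwarc, *The time transportation problem*, Zastosow. Matem. 8 (1966), pp. 231–242.

[8] W. Szwarc, *Some remarks on the time transportation problem*, Naval Res. Logist. Quart. 18 (1971), pp. 473–485.

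[9] S. Watanabe, H. Tanaka and Y. Watanabe, *Network simplex algorithm associated with the maximum flow problem*, arXiv:1706.04302 (2017).
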